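\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\Ch}{\widehat C_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}
\DeclareMathOperator{\Leb}{Leb}

\title{Which response assumptions enable predictive inference\\ beyond the identification index?}
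\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are missing not at random and an instrument is available, distribution-free prediction sets are uninformative at coverage levels above the identification index of Lee, Dobriban and Tchetgen Tchetgen. We ask which assumptions on the response mechanism move this threshold. For every assumption that confines the vector of response probabilities to an unknown member of a given family of sets, we find the exact threshold and the smallest attainable interval width. The threshold is obtained by replacing the maximum over instrument values with the gauge of a convex set. Point identification is neither necessary nor sufficient for a gain. The separable logistic model identifies the outcome distribution, yet it improves neither the threshold nor the width, and the same is true of every other link. A multiplicative model for nonresponse removes the obstruction, and an upper bound on the strength of the instrument reduces it. If selection is also monotone in the outcome, the link matters. The logit still gains nothing, while the probit permits every coverage level exactly when selection is nonignorable and the instrument has three distinct effects. With instrument strength $\delta$ and selection strength $\eps$, the critical sample size for this gain has order $\delta^{-4}\eps^{-2}$.
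\end{abstract}

\section{Introduction}

Suppose that a survey records covariates $X$, an instrument $Z$ such as a randomly assigned interviewer, and a response indicator $R$. The outcome $Y$ is seen only if $R=1$. From $n$ such records we want a set $\Ch(X_{n+1})$ that contains a new outcome with probability at least $1-\alpha$.

\citet{lee2026} study this problem under the sole condition that $Z$ and $Y$ are independent given $X$. Let $q_{z,x}$ be the subdensity of observed outcomes given $Z=z$ and $X=x$. Their \emph{identification index} is
\begin{equation}\label{eq:index}
\Gamma_P=\E\int_\R\max_z q_{z,X}(y)\dd y .
\end{equation}
If $\Gamma_P>1-\alpha$, an oracle can give a bounded prediction set. If $\Gamma_P<1-\alpha$, every valid set has infinite expected length, and they conclude that further assumptions are needed. This paper asks which assumptions suffice.

The obvious candidates are those known to identify the outcome distribution. For example, take two interviewers, no covariates, and the separable logistic model
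\[
\operatorname{logit}\PP\{R=1\mid Z=z,Y=y\}=a_z+b(y),\qquad a_1<a_2,
\]
with $a$ and $b$ unknown \citep[Example 2]{sun2018}. Writing $\omega=e^{a_2-a_1}$, the outcome density $f$ satisfies
\begin{equation}\label{eq:logit}
\frac1{f}=\frac1{q_2}-\frac1{\omega-1}\Big(\frac1{q_1}-\frac1{q_2}\Big).
\end{equation}
The right side is strictly increasing in $\omega$. So the condition $\int f=1$ determines $\omega$ and $f$, and an oracle can give bounded intervals at every level.

However, a finite sample cannot use this condition. A larger $\omega$ explains the same data with a subdensity $f$, and the remaining mass can belong to people who almost never respond and whose outcomes are far away. As $\omega\to\infty$, the subdensity decreases to $q_2$, whose mass is exactly $\Gamma_P$. We will see that $\Gamma_P$ remains the threshold in this identified model, and we give a formula for the threshold under other assumptions.

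\paragraph{Notation}
We write $[K]=\{1,\dots,K\}$, $\one$ for the vector of ones, $\Leb$ for Lebesgue measure, and $\cconv S$ for the closed convex hull of $S$. The \emph{gauge} of a compact convex set $C\ni0$ is $\|v\|_C=\inf\{\lambda\ge0:v\in\lambda C\}\in[0,\infty]$. It is positively homogeneous and lower semicontinuous, and $v\in\lambda C$ for every finite $\lambda\ge\|v\|_C$.

\subsection{Main contributions}

\paragraph{The threshold under an arbitrary response model}
A response model asserts that the vector of response probabilities, one for each instrument value, lies in an unknown member of a given family of sets. We impose no regularity on the family. We show that the threshold is an integrated gauge (Theorem~\ref{thm:threshold}), and we determine the best limiting interval width (Theorem~\ref{thm:width}). One procedure with finite-sample coverage attains both.

\paragraph{Identifying assumptions that give no gain}
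For every link, a procedure that is valid under the separable model is also valid under mere monotonicity in the instrument. The threshold and the width are therefore those of the unrestricted problem. For a bounded continuous outcome, uniformly valid confidence sets for the mean cannot shrink to a point unless $\Gamma_P=1$ (Corollary~\ref{cor:link}).

\paragraph{Monotone selection and the cost of a weak instrument}
If $b$ is known to be monotone, the threshold is still $\Gamma_P$ for the logit. For the probit it is either $\Gamma_P$ or $1$, and we say exactly which (Theorem~\ref{thm:monotone}). We also find the order of the sample size needed to benefit from the probit assumption (Theorem~\ref{thm:rate}).

\subsection{Related work}

The closest work is \citet{lee2026}, whose index builds on the envelope bounds of \citet{manski2003} and \citet{kitagawa2021}. Their impossibility theorem requires validity under all instrumental variable (IV) distributions, so it does not apply to procedures that rely on a submodel. We use their device of placing the unidentified mass at remote outcomes. Identification through restrictions on the response mechanism is studied by \citet{heckman1979}, \citet{sun2018} and \citet{zhang2025}, among others. \citet{chamberlain1986} showed that identified selection models can have zero information.

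The principle that valid inference cannot separate a model from its closure goes back to \citet{bahadur1956}; see also \citet{canay2013}, \citet{bertanha2020} and \citet{barber2020}. \citet{li2026} studies when an identified set is indistinguishable in finite samples from its moment closure. Our Theorem~\ref{thm:relax} is a result of this type, proved by purification in the manner of \citet{dww1951}. Our contribution there is to find the relevant closure for response models, to show that nothing beyond it is lost, and to evaluate the threshold. The collapse of link models to monotonicity parallels the equivalence theorem of \citet{vytlacil2002}.

\citet{miao2016} found that logistic response mechanisms are harder to identify than probit ones, for normal outcomes without an instrument. \citet{hastie2013} discuss, for presence-only data, the fragility of recovering an overall probability from the shape of a link. In Section~\ref{sec:monotone} both the outcome density and the selection function are nonparametric. The proofs there use a comparison argument of \citet{pratt1964}.

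\section{Problem setting}

Let $\X\subset\R^p$ be a Borel set and let $Z\in[K]$. We assume that the instrument is assigned with known probabilities $\kappa_{z,x}=\PP\{Z=z\mid X=x\}\ge\kappa_0>0$. Let $\cP$ be the class of distributions of $(X,Z,R,Y)$ with this propensity under which $Z$ and $Y$ are independent given $X$, and $Y$ has a conditional Lebesgue density $f_x$.

A member of $\cP$ is specified by the law $\mu$ of $(X,Y)$ and the \emph{response profile} $r=(r_1,\dots,r_K)$, where
\[
r_z(x,y)=\PP\{R=1\mid X=x,Y=y,Z=z\}.
\]
Put $q_x(y)=f_x(y)r(x,y)\in\R^K$ and $\nu(A)=\int_Ar\dd\mu\in\R^K$. Knowing the law of the observation $(X,Z,R,RY)$ is equivalent to knowing $(P_X,q)$. We write $Q\sim P$ if $Q$ and $P$ have the same observed law.

An algorithm maps $n$ i.i.d.\ observations, an independent seed and $X_{n+1}$ to a set $\Ch(X_{n+1})\subset\R$, in a jointly measurable way. It is \emph{valid over} $\M\subset\cP$ if $\PP_Q\{Y_{n+1}\in\Ch(X_{n+1})\}\ge1-\alpha$ for all $Q\in\M$. Throughout, $\alpha\in(0,1)$.

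\begin{definition}\label{def:threshold}
A model $\M$ has \emph{threshold} $\tau$ at $P\in\M$ if both of the following hold.
\begin{itemize}
\item[(T1)] If $1-\alpha>\tau$, then for every $n$, every algorithm valid over $\M$ satisfies
\[
\PP_P\{\Leb(\Ch(X_{n+1}))=\infty\}\ge1-\alpha-\tau .
\]
\item[(T2)] If $1-\alpha<\tau$, there are algorithms valid over $\M$ at every $n$, and a constant $T<\infty$, such that $\PP_P\{\Ch(X_{n+1})\subset[-T,T]\}\to1$.
\end{itemize}
\end{definition}

\subsection{Response models}

\begin{definition}
A \emph{response model} is a nonempty family $\cS$ of nonempty subsets of $[0,1]^K$. The class $\cP(\cS)$ consists of the $P\in\cP$ for which, for some $S\in\cS$, a version of $r$ takes all its values in $S$.
\end{definition}

The unrestricted model is $\{[0,1]^K\}$, and a known positivity bound is $\{[c,1]^K\}$. We also use the following three models.
\begin{itemize}
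\item \emph{Monotonicity in the instrument.} The family $\cS_{\rm mon}$ consists of the simplex $\{0\le v_1\le\dots\le v_K\le1\}$ and its images under permutations of the coordinates.
\item \emph{A separable link model.} For a continuous, strictly increasing distribution function $G$, let $r_z=G(a_z+b(x,y))$. The family $\cS_G$ consists of the curves $S_a=\{(G(a_z+u))_{z\in[K]}:u\in\R\}$, $a\in\R^K$.
\item \emph{Multiplicative nonresponse.} Let $1-r_z=g_zh(x,y)$. The family $\cS_{\rm mult}$ consists of the segments $\{\one-hg:0\le h\le1\}$ with $g\in[0,1]^K$ and $\max_zg_z=1$. This is the model of \citet{zhang2025} with instrument effects that do not depend on $x$.
\end{itemize}

\section{Possibility of inference under a response model}\label{sec:general}

\subsection{The index of a response model}

Two operations on a response model cannot be detected from a finite sample. Profiles in a set $S$ can be averaged, by letting $r$ alternate between them on a fine scale. The set $S$ can also be sent to a limit within the family. We therefore define the \emph{relaxation} of $\cS$ as
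\[
\cS^*=\text{the closure of }\{\cconv S:S\in\cS\}\text{ in the Hausdorff metric}.
\]
By Blaschke's selection theorem, $\cS^*$ is a compact family of compact convex sets.

A set $C\in\cS^*$ that contains the origin allows people who never respond. If profiles lie in $C$, the smallest outcome density that can produce $q_x(y)$ is $\|q_x(y)\|_C$. Its mass is
\[
\gamma_C(x)=\int_\R\|q_x(y)\|_C\dd y .
\]
Call $C\in\cS^*$ \emph{admissible} for $P$ if $0\in C$ and $\gamma_C(X)\le1$ almost surely.

\begin{definition}
The \emph{index of $\cS$ at $P$} is
\[
\Gamma_P(\cS)=\inf\{\E\,\gamma_C(X):C\in\cS^*\text{ is admissible for }P\},
\]
with $\Gamma_P(\cS)=1$ if no set is admissible.
\end{definition}

On nonnegative vectors, the gauge of the cube is the maximum of the coordinates. Hence $\Gamma_P(\cS)\ge\Gamma_P$, with equality for the unrestricted model.

\subsection{Validity extends to the relaxed model}

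\begin{theorem}\label{thm:relax}
For every $Q\in\cP(\cS^*)$ there are $Q_j\in\cP(\cS)$, with the same law of $(X,Y)$ as $Q$, such that $\E_{Q_j}H\to\E_QH$ for every bounded measurable function $H$ of finitely many i.i.d.\ copies of $(X,Z,R,Y)$. In particular, for every $n$, each algorithm has the same worst-case coverage over $\cP(\cS)$ as over $\cP(\cS^*)$.
\end{theorem}

The lower bounds of this section apply Theorem~\ref{thm:relax} to the following distributions. For an admissible $C$ and a probability density $h$, let $Q^{C,h}$ have covariate law $P_X$, and outcome density and profile
\begin{equation}\label{eq:completion}
f^h_x(y)=\|q_x(y)\|_C+(1-\gamma_C(x))h(y),\qquad r^h(x,y)=q_x(y)/f^h_x(y),
\end{equation}
with $0/0=0$. Since $f^h_x\ge\|q_x\|_C$, the profile lies in $C$. Thus $Q^{C,h}\in\cP(\cS^*)$ and $Q^{C,h}\sim P$.

\subsection{A procedure with finite-sample coverage}

Our upper bounds use one procedure, defined for any $\M\subset\cP$. It maximizes a quantile over a confidence region, in the spirit of \citet{berger1994}. We use intervals $[-t,t]$. Intervals around a pretrained predictor are obtained by replacing $Y$ with its residual, which preserves every class $\cP(\cS)$.

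Let $\fB$ be a countable algebra generating the Borel sets of $\X$. Let $\fA$ be the countable algebra generated by the sets $B\times I$, where $B\in\fB$ and $I$ is an interval with rational or infinite endpoints. Let $\phi_1,\phi_2,\dots$ enumerate the observable, $[0,1]$-valued functions
\[
\ind{X\in B},\qquad \frac{\kappa_0R\,\ind{Z=z,\ (X,Y)\in A}}{\kappa_{z,X}}\qquad(B\in\fB,\ A\in\fA,\ z\in[K]).
\]
Their means are $P_X(B)$ and $\kappa_0\nu_z(A)$. Put $d(P,Q)=\sum_k2^{-k}|\E_P\phi_k-\E_Q\phi_k|$, and let $\widehat P_n$ be the empirical distribution of the observations. For $\eta\in(0,\alpha)$, let $t_\eta(Q)$ be the lower $(1-\alpha+\eta)$-quantile of $|Y|$ under $Q$. Define
\begin{equation}\label{eq:procedure}
\Ch=\{y:|y|\le\hat t\,\},\qquad
\hat t=\sup\Big\{t_\eta(Q):Q\in\M,\ d(\widehat P_n,Q)<\frac1{\eta\sqrt n}\Big\},
\end{equation}
where $\sup\emptyset=0$. Its behavior at $P$ is governed by
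\[
F_{\M,P}(t)=\lim_{\zeta\downarrow0}\,\inf\{Q(|Y|\le t):Q\in\M,\ d(Q,P)<\zeta\}.
\]

\begin{lemma}\label{lem:procedure}
The procedure \eqref{eq:procedure} is valid over $\M$ for all $n$ and $\eta$. If $P\in\M$, $\eta=\min(\alpha/2,n^{-1/4})$ and $F_{\M,P}(t)>1-\alpha$, then $\PP_P\{\hat t\le t\}\to1$.
\end{lemma}

\subsection{The threshold and the optimal width}

\begin{theorem}\label{thm:threshold}
For every response model $\cS$ and every $P\in\cP(\cS)$, the threshold of $\cP(\cS)$ at $P$ is $\Gamma_P(\cS)$. The procedure of Lemma~\ref{lem:procedure} attains it at all $P$ simultaneously.
\end{theorem}

The relaxation also determines the width. Define
\[
F^*_P(t)=\inf\{Q(|Y|\le t):Q\in\cP(\cS^*),\ Q\sim P\}.
\]

\begin{theorem}\label{thm:width}
Let $P\in\cP(\cS)$ and $t\ge0$.
\begin{itemize}
\item[(a)] Suppose $F^*_P(t)<1-\alpha$. If $\tilde t$ is computed from the sample and the seed, and $\{y:|y|\le\tilde t\,\}$ is valid over $\cP(\cS)$, then $\PP_P\{\tilde t\le t\}\le\alpha/(1-F_P^*(t))<1$, whatever $n$ is.
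\item[(b)] Suppose $F^*_P(t)>1-\alpha$. Then the procedure of Lemma~\ref{lem:procedure} satisfies $\PP_P\{\hat t\le t'\}\to1$ for every $t'>t$.
\end{itemize}
\end{theorem}

An oracle that knows the observed law needs to protect only against the $Q\sim P$ in $\cP(\cS)$. A finite-sample procedure must protect against those in $\cP(\cS^*)$, and asymptotically against no others.

\subsection{Consequences for specific assumptions}

When the instrument effects $a_z$ are far apart, the curve $S_a$ passes near every vertex of a simplex in $\cS_{\rm mon}$. Its convex hull then retains no information about the link.

\begin{corollary}\label{cor:link}
For every link $G$ and every $K$, we have $\cP(\cS_G^*)=\cP(\cS_{\rm mon})$. For $P\in\cP(\cS_G)$, the following hold.
\begin{itemize}
\item[(a)] $\Gamma_P(\cS_G)=\Gamma_P$ and $F_P^*(t)=\E\int_{-t}^t\max_zq_{z,X}(y)\dd y$, exactly as in the unrestricted model.
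\item[(b)] Suppose $Y\in[0,1]$ under $P$. Let $\widehat I_n$ be a set that covers $\E_QY$ with probability at least $1-\alpha$ under every $Q\in\cP(\cS_G)$ with $Y\in[0,1]$. Then $\E_P\Leb(\widehat I_n)\ge(1-\alpha)(1-\Gamma_P)$ for every $n$.
\end{itemize}
These lower bounds persist if validity is required only for bounded, smooth functions $b$.
\end{corollary}

Part (b) shows that the phenomenon does not depend on unbounded outcomes. The lower bounds also apply to any larger model, such as one in which $a_z$ varies with $x$.

Other assumptions do help. A known positivity bound gives index $1$, since no set contains the origin, although it does not in general identify the outcome distribution. Here are two more examples.

\begin{proposition}\label{prop:examples}
\begin{itemize}
\item[(a)] Let $P\in\cP(\cS_{\rm mult})$, and suppose that $r(X,Y)$ is not almost surely a multiple of $\one$. Then $\Gamma_P(\cS_{\rm mult})=1$ and $F_P^*(t)=P(|Y|\le t)$.
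\item[(b)] Let $K=2$, and let $\cS_\Omega$ be the separable logistic model with the known bound $|a_2-a_1|\le\log\Omega$. If $P\in\cP(\cS_\Omega)$ has $a_1<a_2$, then
\[
\Gamma_P(\cS_\Omega)=\E\int_\R\frac{(\Omega-1)\,q_{1,X}(y)\,q_{2,X}(y)}{\Omega\, q_{1,X}(y)-q_{2,X}(y)}\dd y>\Gamma_P .
\]
This equals $1$ when $\Omega=e^{a_2-a_1}$ and decreases to $\Gamma_P$ as $\Omega\to\infty$.
\end{itemize}
\end{proposition}

The useful assumption in (b) is that the instrument is not too strong. A known lower bound on $|a_2-a_1|$ gives nothing, because the proof of Corollary~\ref{cor:link} uses only large effects.

\section{Selection that is monotone in the outcome}\label{sec:monotone}

Theorem~\ref{thm:relax} uses selection functions that oscillate. An analyst may be willing to exclude these, so we now assume that $b$ is monotone. There are no covariates in this section. Let $\M_G\subset\cP$ consist of the distributions with
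\[
r_z(y)=G(a_z+b(y)),\qquad a\in\R^K,\quad b:\R\to\R\text{ nondecreasing},
\]
and an arbitrary outcome density. For the probit link, this contains Heckman's model with nonnegative correlation.

Call $G$ \emph{regular} if it is infinitely differentiable and $\psi=(\log G)'$ satisfies $\psi>0$ and $\psi'<0$. Define
\[
\xi=\frac1\psi\,\Big(\log\frac{-\psi'}{\psi}\Big)' .
\]
The logit, probit and complementary log-log links are regular. For the logit, $\xi\equiv1$. For the other two, $\xi$ is strictly increasing (Appendix~\ref{app:links}).

\subsection{The threshold}

\begin{theorem}\label{thm:monotone}
Let $G$ be regular and $P\in\M_G$.
\begin{itemize}
\item[(a)] The threshold of $\M_G$ at $P$ is $\Gamma_P$ in each of the following cases: $G$ is logistic; $a$ has at most two distinct entries; $b(Y)$ is almost surely constant.
\item[(b)] If $\xi$ is strictly monotone, $a$ has at least three distinct entries, and $b(Y)$ is not almost surely constant, then the threshold is $1$.
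\end{itemize}
\end{theorem}

This determines the threshold at every distribution for the three standard links. The intuition is that the data show the ratios $r_z/r_1$ but not the level $r_1$. With three instrument values, the joint movement of two ratios as $y$ varies carries information about $\xi$. This reveals the level when $\xi$ is strictly monotone. If outcomes happen to be missing at random, the ratios do not move and this information is absent.

\begin{remark}\label{rem:lipschitz}
For the logit, the threshold remains $\Gamma_P$ even if $b$ is also known to be $L$-Lipschitz for a given $L>0$. For any regular link, the threshold at a distribution with constant $b$ remains $\Gamma_P$ even if $b$ is known to be linear. See Appendix~\ref{app:escape}.
\end{remark}

\subsection{The required sample size}

The gain in Theorem~\ref{thm:monotone}(b) comes from the curvature of the link, and we now measure its cost. Let $K=3$. Fix a positive density $f$, a bounded, strictly increasing function $b_0$, and a number $u_0$ with $G(u_0)<1-\alpha$. For positive sequences $\delta_n,\eps_n\to0$, let $P_n$ have outcome density $f$ and profile
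\[
r_z(y)=G\big(u_0+(z-1)\delta_n+\eps_nb_0(y)\big).
\]
Since $\Gamma_{P_n}\to G(u_0)<1-\alpha$, any informative procedure must rely on the model.

\begin{theorem}\label{thm:rate}
Let $G$ be regular.
\begin{itemize}
\item[(a)] If $n\delta_n^4\eps_n^2\to0$, every sequence of algorithms valid over $\M_G$ satisfies
\[
\liminf_n\PP_{P_n}\{\Leb(\Ch)=\infty\}\ge1-\alpha-G(u_0).
\]
\item[(b)] If $n\delta_n^4\eps_n^2\to\infty$ and $\xi$ is strictly monotone, the procedure \eqref{eq:procedure} with $\M=\M_G$ and $\eta=\alpha/2$ satisfies $\PP_{P_n}\{\hat t\le T\}\to1$ for a constant $T<\infty$.
\end{itemize}
\end{theorem}

The procedure in (b) does not use $f$, $b_0$, $u_0$, $\delta_n$ or $\eps_n$. For comparison, a difference of response rates detects the relevance of the instrument as soon as $n\delta_n^2\to\infty$. An instrument can therefore pass a relevance test decisively and still be much too weak for prediction under the probit model.

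\section{Discussion}

The identification index is a threshold in much smaller models than the one for which it was introduced, including point-identified ones. A response model improves on it only to the extent that its relaxation limits the share of people who never respond. The index $\Gamma_P(\cS)$ measures this exactly.

The results have several limits. We assume a known instrument propensity, which strengthens the lower bounds but restricts the upper bounds. The set $S$ is shared across covariate values, and Section~\ref{sec:monotone} has no covariates. The outcome is continuous, so the results do not cover a binary outcome with discrete covariates. The lower bounds concern coverage that is uniform over the model, and they do not contradict the pointwise asymptotics of \citet{sun2018} for parametric selection functions. Finally, \eqref{eq:procedure} establishes what is attainable. We have not studied its computation or its numerical performance.

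\appendix

\section{Additional details}

Enumerate $\fA$, and let $\Pi_k$ be the finite partition generated by its first $k$ sets. By martingale convergence, the averages of a bounded measurable function over the cells of $\Pi_k$ converge to that function $\mu$-almost everywhere.

\subsection{Limits within a response model}

\begin{lemma}\label{lem:compact}
Let $P\in\cP$, $Q_j\in\cP(\cS)$ and $d(Q_j,P)\to0$. Along a subsequence, $m(A)=\lim_jQ_j\{(X,Y)\in A\}$ exists for every $A\in\fA$, and one of the following holds.
\begin{itemize}
\item[(i)] Some $C\in\cS^*$ is admissible for $P$ and satisfies $\int_A\|r\|_C\dd\mu\le m(A)$ for all $A\in\fA$. Here $\mu$ and $r$ are those of $P$.
\item[(ii)] $m$ agrees on $\fA$ with the law of $(X,Y)$ under some $Q\in\cP(\cS^*)$ with $Q\sim P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q_j$ have profiles in $S_j\in\cS$, and put $C_j=\cconv S_j$. Its measures $\mu^j,\nu^j$ satisfy $\nu^j(A)\in\mu^j(A)C_j$. Choose a subsequence along which $C_j\to C\in\cS^*$ and $\mu^j(A)$ converges for each $A\in\fA$. Then $m$ is finitely additive. Since $d(Q_j,P)\to0$,
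\begin{equation}\label{eq:cone}
m(B\times\R)=P_X(B)\quad(B\in\fB),\qquad \nu(A)\in m(A)\,C\quad(A\in\fA).
\end{equation}

Suppose $0\in C$, so that $\|\nu(A)\|_C\le m(A)$. Convergence of the cell averages of $r$, lower semicontinuity of the gauge and Fatou's lemma give
\[
\int_A\|r\|_C\dd\mu\le\liminf_k\sum_{A'\in\Pi_k,\ A'\subset A}\|\nu(A')\|_C\le m(A).
\]
Taking $A=B\times\R$ gives $\int_B\gamma_C\dd P_X\le P_X(B)$ for $B\in\fB$. This extends to all Borel $B$ by the monotone class theorem. Thus $C$ is admissible and (i) holds.

Suppose $0\notin C$, and let $c=\min_{v\in C}\max_zv_z>0$. By \eqref{eq:cone}, $c\,m(A)\le\max_z\nu_z(A)\le\mu(A)$. So $m$ extends to a probability measure with $X$-marginal $P_X$ and a bounded density $\lambda$ with respect to $\mu$. Divide the second relation in \eqref{eq:cone} by $\mu(A)$ on the cells of $\Pi_k$ and let $k\to\infty$. This gives $r\in\lambda C$ almost everywhere. Let $Q$ have $(X,Y)$-law $m$ and profile $r/\lambda$, extended by any point of $C$ where $\lambda=0$. Then $Q\in\cP(\cS^*)$ and $Q\sim P$, so (ii) holds.
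\end{proof}

\subsection{Hiding mass under monotone selection}\label{app:escape}

We use the convention $G(\infty)=1$.

\begin{lemma}\label{lem:escape}
Let $\tilde f\ge0$ have integral $\beta\le1$, let $\tilde a\in(-\infty,\infty]^K$, and let $\tilde b:\R\to\R$ be nondecreasing. Let $\tilde P$ be the observed law with subdensities $\tilde q_z=\tilde f\,G(\tilde a_z+\tilde b)$. Every algorithm valid over $\M_G$ satisfies $\PP_{\tilde P}\{\Leb(\Ch)=\infty\}\ge1-\alpha-\beta$.
\end{lemma}

\begin{proof}
Fix $L>0$. For $M>1$, let $h_M$ be the uniform density on $[-2M^2,-M^2]$. Define $Q_M\in\M_G$ by
\[
f^M=\tilde f+(1-\beta)h_M,\qquad a^M_z=\min(\tilde a_z,M),\qquad
b^M(y)=\tilde b(\max(y,-M))-L(-M-y)_+ .
\]
As $M\to\infty$, its response probabilities converge pointwise to $G(\tilde a_z+\tilde b)$. On the support of $h_M$ they are at most $G(M+\tilde b(0)-L(M^2-M))$, which tends to $0$. Hence its observed subdensities converge to $\tilde q$ in $L^1$, and the law of $n$ observations converges to $\tilde P^n$ in total variation. Validity under $Q_M$ gives
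\[
1-\alpha\le\beta+\E_{Q_M}\min\{1,\Leb(\Ch)/M^2\}.
\]
By total variation convergence and bounded convergence, the last term tends to $\PP_{\tilde P}\{\Leb(\Ch)=\infty\}$.
\end{proof}

If $\tilde b$ is $L$-Lipschitz, so is $b^M$. If $\tilde b=0$, the same proof works with $b^M(y)=y/M$ and $h_M$ uniform on $[-2M^3,-M^3]$. Together with the choices of $\tilde b$ in the proof of Theorem~\ref{thm:monotone}(a), these observations prove Remark~\ref{rem:lipschitz}.

\subsection{Properties of regular links}\label{app:links}

For the logit, $-\psi'/\psi=G$, so $\xi=1$.

For the probit, $-\psi'/\psi=u+\psi$, which gives $1+\xi=-1/\psi'$. The standard normal hazard function has positive first and second derivatives \citep{sampford1953}. Thus $\psi'<0<\psi''$, and $\xi$ is strictly increasing.

For the complementary log-log link, put $v=e^u$. Then $\psi=v/(e^v-1)$ and $-\psi'/\psi=v+\psi-1>0$, so
\[
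1+\xi=\frac{(e^v-1)^2}{ve^v-e^v+1}=\frac{\sum_{k\ge2}(2^k-2)v^k/k!}{\sum_{k\ge2}(k-1)v^k/k!}.
\]
This is the mean of the strictly increasing sequence $(2^k-2)/(k-1)$ under weights proportional to $(k-1)e^{uk}/k!$. Its derivative in $u$ is the covariance of that sequence with $k$, which is positive.

For a general regular link, define $\Psi$ on $(-\infty,0)$ by $\Psi(\log G(u))=\psi(u)$. Since $\psi$ is decreasing and integrable at $+\infty$, setting $\Psi(0)=0$ makes $\Psi$ continuous. At the point $\log G(u)$ we have $\Psi'=\psi'(u)/\psi(u)<0$ and $\Psi''/\Psi'=\xi(u)$. For $s_1<s_2<s_3\le0$, put
\[
\rho(s)=\frac{\Psi(s_3)-\Psi(s_1)}{\Psi(s_2)-\Psi(s_1)}=1+\frac{\int_{s_2}^{s_3}|\Psi'|}{\int_{s_1}^{s_2}|\Psi'|}.
\]
The next lemma is the comparison argument of \citet{pratt1964}.

\begin{lemma}\label{lem:pratt}
If $\xi$ is strictly increasing (decreasing), then $c\mapsto\rho(s+c\one)$ is strictly increasing (decreasing) on $c\le-s_3$.
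\end{lemma}

\begin{proof}
A shift by $c>0$ multiplies the integrand at $t\in(s_1,s_3)$ by $w(t)=\Psi'(t+c)/\Psi'(t)$. We have $(\log w)'(t)=(\Psi''/\Psi')(t+c)-(\Psi''/\Psi')(t)$. If $\xi$ is strictly increasing, then $w>w(s_2)$ in the numerator and $w<w(s_2)$ in the denominator. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\xi$ be strictly monotone, $a_1<a_2<a_3<\infty$ and $\tilde a_1<\tilde a_2<\tilde a_3\le\infty$. Suppose that real numbers $u_i,\tilde u_i,c_i$ with $u_1\ne u_2$ satisfy
\[
G(\tilde a_z+\tilde u_i)=e^{c_i}G(a_z+u_i)\qquad(z=1,2,3,\ i=1,2).
\]
Then $c_1=c_2=0$.
\end{lemma}

\begin{proof}
Consider the curves $s_z(u)=\log G(a_z+u)$ and $\tilde s_z(u)=\log G(\tilde a_z+u)$. Both satisfy $\mathrm ds_z/\mathrm du=\Psi(s_z)$, including when $\tilde a_3=\infty$. On each curve, the difference $\ell$ between the second and first coordinates has a negative derivative. By hypothesis, $\ell$ takes the same value $\ell_i$ at $u_i$ and at $\tilde u_i$, and $\ell_1\ne\ell_2$. Parametrize both curves by $\ell$ on the closed interval between $\ell_1$ and $\ell_2$, and set
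\[
c(\ell)=\tilde s_1-s_1=\tilde s_2-s_2,\qquad D(\ell)=(\tilde s_3-\tilde s_1)-(s_3-s_1).
\]
Then $c(\ell_i)=c_i$, $D(\ell_i)=0$ and $D'=\rho(\tilde s)-\rho(s)$.

Suppose that $c$ never vanishes, so that it has constant sign. At any zero of $D$ we have $\tilde s=s+c\one$. By Lemma~\ref{lem:pratt}, $D'$ is nonzero and has the same sign at all zeros of $D$. Such a function has at most one zero on an interval, a contradiction.

Hence $c$ vanishes somewhere. At that point the first two coordinates of the curves agree, so $\tilde a_2-\tilde a_1=a_2-a_1$. These two coordinates then trace the same planar curve, on which $\ell$ is injective. Therefore $c\equiv0$.
\end{proof}

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:relax}}

Let $Q$ be specified by $(\mu,r)$, with $r$ taking values in $C\in\cS^*$. Choose $S_j\in\cS$ such that $\cconv S_j$ is within Hausdorff distance $1/j$ of $C$. On a cell $A\in\Pi_j$ of positive measure, the average of $r$ lies in $C$. It is therefore within $2/j$ of a finite convex combination $\sum_l\lambda_lv_l$ of points of $S_j$.

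The measure $\mu$ has no atoms. So we can split $A$ into pieces of measures $\lambda_l\mu(A)$, and we set $r^j=v_l$ on the $l$th piece. On null cells we use any point of $S_j$. Let $Q_j\in\cP(\cS)$ be specified by $(\mu,r^j)$. By construction,
\begin{equation}\label{eq:weak}
\int_Ar^j\dd\mu\to\int_Ar\dd\mu\qquad(A\in\fA).
\end{equation}

For a bounded function $H$ of $N$ data points, $\E_{Q_j}H$ is a finite sum, over $z\in[K]^N$ and $e\in\{0,1\}^N$, of integrals
\[
\int H_{z,e}(w_1,\dots,w_N)\prod_{i=1}^Nr^j_{z_i}(w_i)^{e_i}\{1-r^j_{z_i}(w_i)\}^{1-e_i}\dd\mu^N,
\]
where $w_i=(x_i,y_i)$. The functions $H_{z,e}$ include the propensities, are bounded, and do not depend on $j$. If $H_{z,e}$ is the indicator of a product of sets in $\fA$, the integral factorizes and converges to its counterpart under $Q$, by \eqref{eq:weak}. Linear combinations of such indicators are dense in $L^1(\mu^N)$, and the displayed product is bounded by $1$. The convergence therefore holds for every $H_{z,e}$.

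For the last claim, take $N=n+1$ and let $H$ be the coverage indicator averaged over the seed. Then use $\cP(\cS)\subset\cP(\cS^*)$. \qed

\subsection{Proof of Lemma~\ref{lem:procedure}}

The cutoff $\hat t$ is a lower semicontinuous function of the empirical means, and so is measurable. Each $\phi_k$ has variance at most $1/4$, so $\E_Pd(\widehat P_n,P)\le1/(2\sqrt n)$. By Markov's inequality, the event $E=\{d(\widehat P_n,P)<1/(\eta\sqrt n)\}$ has probability at least $1-\eta$. If $P\in\M$, then $\hat t\ge t_\eta(P)$ on $E$. The miscoverage is thus at most $\eta+(\alpha-\eta)$.

On $E$, every $Q$ in \eqref{eq:procedure} has $d(Q,P)<2/(\eta\sqrt n)$. For the stated $\eta$, both this radius and $\eta$ tend to zero. If $F_{\M,P}(t)>1-\alpha$, then for large $n$ all these $Q$ satisfy $Q(|Y|\le t)\ge1-\alpha+\eta$. Hence $\hat t\le t$ on $E$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

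For (T1), let $C$ be admissible and let $h$ be uniform on $[M,2M]$. By Theorem~\ref{thm:relax}, a valid algorithm has coverage at least $1-\alpha$ under $Q^{C,h}$. Since $Q^{C,h}\sim P$, formula \eqref{eq:completion} gives
\[
1-\alpha\le\E\,\gamma_C(X)+\E_P\min\{1,\Leb(\Ch(X_{n+1}))/M\}.
\]
Let $M\to\infty$, and then take the infimum over $C$.

For (T2), let $1-\alpha<\Gamma_P(\cS)$ and $\M=\cP(\cS)$. By Lemma~\ref{lem:procedure}, it suffices to find $t$ with $F_{\M,P}(t)>1-\alpha$. If there is none, we can choose $Q_j\in\M$ with
\begin{equation}\label{eq:leak}
d(Q_j,P)\to0,\qquad Q_j(|Y|\le j)\le1-\alpha+1/j .
\end{equation}
Apply Lemma~\ref{lem:compact}. The limit satisfies $m(\X\times[-t,t])\le1-\alpha$ for every integer $t$. It cannot agree with a probability measure, so case (i) holds. Letting $t\to\infty$ gives $\E\,\gamma_C(X)=\int\|r\|_C\dd\mu\le1-\alpha$ for an admissible $C$. This contradicts $1-\alpha<\Gamma_P(\cS)$. \qed

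\subsection{Proof of Theorem~\ref{thm:width}}

(a) Let $Q\in\cP(\cS^*)$ with $Q\sim P$. Theorem~\ref{thm:relax} and the independence of the test point give $\alpha\ge\PP_P\{\tilde t\le t\}\,Q(|Y|>t)$. Take the supremum over $Q$.

(b) Fix a rational $s\in(t,t')$. Choose $Q_j\in\M=\cP(\cS)$ with $d(Q_j,P)\to0$ and $Q_j(|Y|\le s)\to F_{\M,P}(s)$. We claim that $F_{\M,P}(s)\ge F_P^*(s)$. In case (ii) of Lemma~\ref{lem:compact}, this is immediate. In case (i), take $h$ supported outside $[-s,s]$. Then
\[
F_P^*(s)\le Q^{C,h}(|Y|\le s)=\int_{\X\times[-s,s]}\|r\|_C\dd\mu\le F_{\M,P}(s).
\]
Since $F_P^*(s)\ge F_P^*(t)>1-\alpha$, Lemma~\ref{lem:procedure} applies. \qed

\subsection{Proof of Corollary~\ref{cor:link}}

Each curve $S_a$ lies in one of the finitely many simplices of $\cS_{\rm mon}$, and hence so does each member of $\cS_G^*$. Conversely, take $a_z=jz$ and $u=-j(k+1/2)$ for $k=0,\dots,K$. As $j\to\infty$, the corresponding point of $S_a$ tends to the vector with $k$ zeros followed by $K-k$ ones. These vectors are the vertices of $\{0\le v_1\le\dots\le v_K\le1\}$, so $\cconv S_a$ converges to this simplex. Permuting coordinates gives $\cS_{\rm mon}\subset\cS_G^*$. This proves the first claim.

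(a) Let $C\in\cS_{\rm mon}$ contain the profiles of $P$. Then $\|q_x\|_C=\max_zq_{z,x}\le f_x$. So $C$ is admissible and $\E\,\gamma_C(X)=\Gamma_P$. Every $Q\sim P$ in $\cP$ has outcome density at least $\max_zq_{z,x}$. The law $Q^{C,h}$ attains this bound on $[-t,t]$ when $h$ is supported elsewhere.

(b) As $h$ ranges over densities on $[0,1]$, the mean of $Y$ under $Q^{C,h}$ fills an interval of length $1-\Gamma_P$. The approximations in Theorem~\ref{thm:relax} preserve the law of $Y$. Hence $\widehat I_n$ covers each of these means with probability at least $1-\alpha$ under the corresponding $Q^{C,h}$, and therefore under $P$. Integrate over the interval.

Finally, the approximations in Theorem~\ref{thm:relax} use functions $b$ with finitely many values. Each such function is a $\mu$-almost everywhere limit of bounded smooth functions, and the associated distributions converge in total variation. Validity for bounded smooth $b$ therefore suffices throughout. \qed

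\subsection{Proof of Proposition~\ref{prop:examples}}

(a) The segments are convex and depend continuously on $g$, which ranges over a compact set. So $\cS_{\rm mult}^*=\cS_{\rm mult}$. Only the segment with $g=\one$ contains the origin, and its gauge is infinite off the diagonal. No set is admissible, so the index is $1$.

The identified vector $\one-\nu(\X\times\R)=g\,\E h(X,Y)$ is nonzero. It determines $g$, and $g\ne\one$. The vectors $\one$ and $g$ are then linearly independent, so $q_x=f_x\one-f_xhg$ determines $f_x$. This gives the formula for $F_P^*$.

(b) For $\omega=e^{a_2-a_1}>1$, the curve $S_a$ is the concave graph $v_2=\omega v_1/(1+(\omega-1)v_1)$. Its closed convex hull $C_\omega$ is the region between this graph and the diagonal. For $\omega\le1$, the hull lies in $\{v_2\le v_1\}$ and is not admissible. The hulls depend continuously on $\omega\in[1/\Omega,\Omega]$, so they form all of $\cS_\Omega^*$.

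For $\omega\ge1$ the hulls increase with $\omega$. Thus $C_\Omega$ contains the true profiles, is admissible, and has the smallest gauge. The ray through a nonzero $q_x(y)$ leaves $C_\Omega$ on the graph. The gauge is therefore the solution $f$ of \eqref{eq:logit} with $\omega=\Omega$, which is the stated integrand (read as $0$ where $q=0$). The remaining claims follow from \eqref{eq:logit} and dominated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:monotone}}

(a) Let $*$ denote an instrument value that maximizes $a_z$, so that $\Gamma_P=\int q_*$. Every distribution satisfies $\mu([-t,t])\ge\nu_*([-t,t])$. Hence $F_{\M_G,P}(t)\ge\int_{-t}^tq_*$ for rational $t$, and (T2) follows from Lemma~\ref{lem:procedure}.

For (T1), apply Lemma~\ref{lem:escape} with $\tilde f=q_*$. It suffices to write $r_z/r_*=G(\tilde a_z+\tilde b)$ almost surely, with $\tilde b$ nondecreasing. Set $\tilde a_z=\infty$ whenever $a_z=a_*$. For the other $z$, proceed as follows.
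\begin{itemize}
\item If $G$ is logistic, take $\tilde a_z=-\log(e^{-a_z}-e^{-a_*})$ and $\tilde b=\log(e^b+e^{-a_*})$. This $\tilde b$ is an increasing, $1$-Lipschitz function of $b$.
\item If $b(Y)$ is constant, or all entries of $a$ agree, the ratios are constant. Take $\tilde b=0$ and $\tilde a_z=G^{-1}(r_z/r_*)$.
\item If $a$ has exactly two distinct entries, take $\tilde a_z=0$ and $\tilde b=G^{-1}(r_z/r_*)$. This is nondecreasing because $\psi(a_z+u)>\psi(a_*+u)$ for all $u$.
\end{itemize}

(b) Only (T2) needs proof. If $F_{\M_G,P}(t)\le1-\alpha$ for all $t$, there are $Q_j\in\M_G$ satisfying \eqref{eq:leak}. Their outcome distribution functions and response probabilities are nondecreasing and uniformly bounded. By Helly's theorem, they converge pointwise along a subsequence to nondecreasing functions $\tilde F$ and $\tilde r_z$. The total increase of $\tilde F$ is at most $1-\alpha$. For rational $s<t$, monotonicity of the response probabilities gives, in the limit,
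\[
\tilde r_z(s)\{\tilde F(t)-\tilde F(s)\}\le\int_s^tq_z\le\tilde r_z(t)\{\tilde F(t)-\tilde F(s)\}.
\]
Let $\tilde f$ be the almost everywhere derivative of $\tilde F$, so that $\int\tilde f\le1-\alpha$. Dividing by $t-s$ and shrinking the interval shows that $q=\tilde f\tilde r$ almost everywhere. Thus $\tilde r=e^cr$, with $c=\log(f/\tilde f)$ finite, on a set $E$ with $P(Y\in E)=1$.

Relabel so that $a_1<a_2<a_3$. Normalize the parameters $(a^j,b^j)$ of $Q_j$ by $a^j_1=0$. On $E$ we have $0<\tilde r_1<\tilde r_2<\tilde r_3\le1$. It follows that $b^j$ converges on $E$ to the finite function $\tilde b=G^{-1}(\tilde r_1)$. It also follows that $a^j_z\to\tilde a_z$, where $0=\tilde a_1<\tilde a_2<\tilde a_3\le\infty$. Therefore
\[
G(\tilde a_z+\tilde b(y))=e^{c(y)}G(a_z+b(y))\qquad(y\in E,\ z=1,2,3).
\]
Each $y\in E$ has a partner $y'\in E$ with $b(y')\ne b(y)$. Lemma~\ref{lem:rigid} gives $c=0$ on $E$, so $\int\tilde f\ge1$. This is a contradiction, and Lemma~\ref{lem:procedure} yields (T2). \qed

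\subsection{Proof of Theorem~\ref{thm:rate}}

Write $\delta=\delta_n$ and $\eps=\eps_n$.

\paragraph{Part (a).}
We construct a subdensity that reproduces $q_1$ and $q_2$ exactly, and $q_3$ up to a relative error $O(\delta^2\eps)$.

Fix $\beta\in(G(u_0),1-\alpha)$. Put $v_0=G^{-1}(G(u_0)/\beta)$ and $k=\psi(u_0)/\psi(v_0)$. The function $A(u,\delta)=\int_0^1\psi(u+t\delta)\dd t$ is smooth, and $G(u+\delta)/G(u)=e^{\delta A(u,\delta)}$. Since $\psi'<0<\psi$, the implicit function theorem gives smooth functions $v(u,\delta)$ and $l(\delta)$ near $(u_0,0)$ such that
\[
kA(v(u,\delta),k\delta)=A(u,\delta),\qquad
l(\delta)A\big(v(u_0,\delta),2l(\delta)\delta\big)=A(u_0,2\delta).
\]
They satisfy $v(u_0,0)=v_0$, $\partial_uv>0$ and $l(0)=k$. The smooth function
\[
D(u,\delta)=l(\delta)A\big(v(u,\delta),2l(\delta)\delta\big)-A(u,2\delta)
\]
vanishes when $u=u_0$ and when $\delta=0$. Hence $D(u,\delta)=O(|u-u_0|\delta)$.

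With $u(y)=u_0+\eps b_0(y)$, set
\[
\tilde a=(0,k\delta,2l(\delta)\delta),\qquad \tilde b(y)=v(u(y),\delta),\qquad \tilde f(y)=f(y)\,\frac{G(u(y))}{G(\tilde b(y))}.
\]
For large $n$, $\tilde b$ is well defined and nondecreasing, and $\int\tilde f\to\beta$. The subdensities of the resulting observed law $\tilde P_n$ are
\[
\tilde q_1=q_1,\qquad\tilde q_2=q_2,\qquad\tilde q_3=q_3e^{2\delta D}=q_3\{1+O(\delta^2\eps)\},
\]
uniformly in $y$. The nonresponse probabilities under $P_n$ are bounded away from zero. So the likelihood ratio of the two observed laws is uniformly $1+O(\delta^2\eps)$, and their $\chi^2$ divergence is $O(\delta^4\eps^2)=o(1/n)$. The total variation distance between their $n$-fold products therefore tends to zero. Apply Lemma~\ref{lem:escape} to $\tilde P_n$, let $n\to\infty$, and then let $\beta\downarrow G(u_0)$.

\paragraph{Part (b).}
We treat increasing $\xi$. For decreasing $\xi$, reverse the inequalities for the slope in Step 4.

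\emph{Step 1: reduction.} Choose an integer $T$ with $\int_{-T}^Tf>1-\alpha/2$. Choose $\zeta_n$ with $\sqrt n\,\zeta_n\to\infty$ and $\zeta_n=o(\delta^2\eps)$. With probability tending to one, every $Q$ in \eqref{eq:procedure} has $d(Q,P_n)\le\zeta_n$. Each $Q\in\M_G$ satisfies
\[
Q(|Y|\le T)\ge\nu_1^Q([-T,T])/r_1^Q(T).
\]
For the $Q$ just described, the numerator tends uniformly to $G(u_0)\int_{-T}^Tf$. It therefore suffices to rule out a subsequence of laws $Q_n\in\M_G$ with
\[
d(Q_n,P_n)=o(\delta^2\eps),\qquad r_1^{Q_n}(T)\ge G(u_1)\quad\text{for a fixed }u_1>u_0 .
\]
Suppose that such laws exist.

\emph{Step 2: observable ratios.} For either $P_n$ or $Q_n$, normalize its parameters by $a_1=0$ and define
\[
V(u)=\frac{G(u+a_2)}{G(u)}-1,\qquad U(u)=\frac{G(u+a_3)}{G(u)}-1 .
\]
Let $I_i=(T+i,T+i+1]$ for $i=0,\dots,3$. The $\nu_1$-averages of $V(b(y))$ and $U(b(y))$ over $I_i$ are
\[
V_i=\frac{\nu_2(I_i)}{\nu_1(I_i)}-1,\qquad U_i=\frac{\nu_3(I_i)}{\nu_1(I_i)}-1 .
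\]
Their values under the two laws differ by $o(\delta^2\eps)$. Under $P_n$, uniformly in $y$,
\[
V(b(y))=V(u_0)+\delta\eps\{\psi'(u_0)b_0(y)+o(1)\}.
\]
Consequently, under $P_n$ and hence under both laws,
\begin{equation}\label{eq:ratios}
\frac{V_i}\delta\to\psi(u_0),\qquad\frac{U_i}\delta\to2\psi(u_0),\qquad V_0-V_3=O(\delta\eps),\qquad\frac{V_1-V_2}{\delta\eps}\to c_0 .
\end{equation}
Here $c_0=|\psi'(u_0)|\{\E_f[b_0(Y)\mid Y\in I_2]-\E_f[b_0(Y)\mid Y\in I_1]\}>0$. Moreover, the values of $J_i=U_i/V_i$ under the two laws differ by $o(\delta\eps)$.

\emph{Step 3: from slopes to averages.} This step applies to both laws. For large $n$, \eqref{eq:ratios} forces $0<a_2<a_3$, so $V$ and $U$ have negative derivatives. Let $N=[b(T+1),b(T+3)]$, which contains $b(I_1\cup I_2)$. Monotonicity gives $V_3\le V\le V_0$ and $U_3\le U\le U_0$ on $N$. So, uniformly on $N$, we have $V/\delta\to\psi(u_0)$ and $J:=U/V\to2$. The oscillation of $V$ on $N$ is $O(\delta\eps)$.

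For $i=1,2$, give $I_i$ the weight $V(b(y))\,\nu_1(\mathrm dy)$. The weighted average of $J$ is $J_i$. The weighted average of $V$ exceeds $V_i$ by the $\nu_1$-variance of $V$ on $I_i$ divided by $V_i$, so it equals $V_i+O(\delta\eps^2)$.

Suppose that $\mathrm dJ/\mathrm dV\ge\lambda$ on $N$ for a constant $\lambda$. Then $J-\lambda V$ is nonincreasing in $u$ on $N$, so its weighted average over $I_1$ is at least that over $I_2$. With \eqref{eq:ratios}, this gives
\begin{equation}\label{eq:slope}
J_1-J_2\ge\lambda c_0\delta\eps+o(\delta\eps).
\end{equation}
If instead $\mathrm dJ/\mathrm dV\le\lambda$ on $N$, the reverse inequality holds.

\emph{Step 4: the slope reveals $\xi$.} Let $s=\log G(u)\,\one+(0,\log(1+V),\log(1+U))$. Differentiating $\log(1+U)$ and $\log(1+V)$ in $u$ gives $\mathrm dU/\mathrm dV=\rho(s)(1+U)/(1+V)$. Hence
\[
\frac{\mathrm dJ}{\mathrm dV}=\Lambda(u,V,U):=\frac1V\Big\{\frac{1+U}{1+V}\,\rho(s)-\frac UV\Big\}.
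\]
Now regard $u,V,U$ as separate arguments. By Lemma~\ref{lem:pratt}, $\Lambda$ is increasing in $u$. For $u$ in a compact set and $x\to0$, Taylor's theorem gives
\[
(1+x)\{\Psi(s_1+\log(1+x))-\Psi(s_1)\}=\Psi'(s_1)\,x\Big\{1+\frac{1+\xi(u)}2x+O(x^2)\Big\}.
\]
Apply this with $x=U$ and $x=V$. For the values of $V$ and $U$ taken on $N$, and uniformly for $u$ in a compact set, we obtain
\[
\Lambda(u,V,U)=\frac{1+\xi(u)}2J(J-1)+O(\delta)=1+\xi(u)+o(1).
\]

Under $P_n$, the interval $N$ shrinks to $u_0$. Using \eqref{eq:slope} in both directions gives
\[
\frac{J_1-J_2}{\delta\eps}\to c_0\{1+\xi(u_0)\}.
\]
Under $Q_n$, every $u\in N$ is at least $u_1$. So $\mathrm dJ/\mathrm dV\ge\Lambda(u_1,V,U)=1+\xi(u_1)+o(1)$ on $N$, and \eqref{eq:slope} gives
\[
\liminf_n\frac{J_1-J_2}{\delta\eps}\ge c_0\{1+\xi(u_1)\}>c_0\{1+\xi(u_0)\}.
\]
By Step 2, however, $J_1-J_2$ differs by only $o(\delta\eps)$ between the two laws. This contradiction completes the proof. \qed

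\end{document}
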